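\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\title{Rank $2r$ iterative least squares: provable recovery at any rank from few entries and a rough initial guess}
\author{Claude}
\date{Autonomous unpublished manuscript}

\DeclareMathOperator{\ColNorm}{ColNorm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\texttt{R2RILS}}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\smin}{\sigma_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
The \RR{} algorithm of Bauch, Nadler and Zilber completes low rank matrices very well in practice, but its convergence has been proved only for a fully observed matrix of rank one. We remove both restrictions without changing the iteration. For any fixed rank, incoherence and condition number, \RR{} converges superlinearly from $O(n\log n)$ random entries and a balanced spectral initial guess. For positive semidefinite matrices, and for general matrices with condition number below $3+2\sqrt2$, it also converges from aligned initial guesses that may be far from the truth. Locally it converges on every pattern that determines the tangent space, including patterns at the information limit. Finally, the quadratic convergence known in rank one fails in rank two, where we find the exact rate on an open set of initial guesses.
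\end{abstract}

\section{Introduction}

Let $X_0=U_*\Sigma V_*^\top$ be the compact SVD of an unknown $m\times n$ matrix of rank $r$, where $2\le m\le n$. Its singular values are $\sigma_1\ge\dots\ge\sigma_r>0$, and $\kappa$ is an upper bound on $\sigma_1/\sigma_r$. We are given the matrix $X$ that agrees with $X_0$ on $\Omega\subset[m]\times[n]$ and vanishes elsewhere, and we wish to recover $X_0$. We write $\|Z\|$ for the operator norm, $\Pi_Z$ for the orthogonal projection onto the column space of $Z$, and
\[
|Z|=\sqrt n\,\max_i\|Z_{i\cdot}\|
\]
for the scaled largest row norm. The matrix $X_0$ is $\mu$-incoherent if $|U_*|,|V_*|\le\sqrt{\mu r}$. In this convention $\mu$ absorbs the aspect ratio $n/m$.

Under uniform sampling, order $n\log n$ entries are necessary \cite{CT}. The optimal count $O(\mu rn\log n)$ was recently attained by a specially designed nonconvex algorithm \cite{Hariri}. Our subject is \RR{} \cite{BNZ}, a simple method of Gauss--Newton type that empirically succeeds close to the information limit of $r(m+n-r)$ entries. The main theorem of \cite{BNZ} treats $r=1$ and $\Omega=[m]\times[n]$. It gives convergence from any pair of vectors positively correlated with the singular vectors, and a companion theorem shows that the convergence is eventually quadratic. Higher rank and missing entries were left open, and we know of no later guarantee for this algorithm. As noted in \cite{RISRO}, the rank deficiency of its least squares problem complicates the analysis.

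Guarantees for related methods are of two kinds. Those of the first kind concern second order iterations started near $X_0$ \cite{KV,GNMR,CLY}. Zilber and Nadler \cite{GNMR} analyze a constrained version of \texttt{GNMR}, the closest relative of \RR{}, from an initial error $O(\sigma_r/\sqrt\kappa)$. Cai, Lu and You \cite{CLY} prove that Riemannian Gauss--Newton succeeds with $O(\mu rn\log n\log(2\mu r\kappa))$ entries. It is started within $\sigma_r/(1000\mu r)$ of $X_0$, by a multiscale procedure that runs on separate samples. Guarantees of the second kind allow a distant initial guess, for slower iterations. For example, gradient descent from a small random vector recovers a symmetric rank-1 matrix from $O(\mu^5n\log^{22}n)$ entries \cite{KC}.

None of these results applies to \RR{}, which normalizes each column separately. Even when its subspaces are exactly right, their bases undergo a nonlinear dynamics, and this dynamics decides whether a subspace error shrinks or grows. It is absent in rank one.

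\paragraph{Our Contributions}
We find a Lyapunov function for the dynamics of the bases, and use it to analyze the unmodified iteration. Theorem~\ref{thm:full} extends the global convergence in \cite{BNZ} to every rank and condition number. Theorem~\ref{thm:main}, our main result, shows that convergence from a rough initial guess survives when only $O(n\log n)$ entries are observed, with no regularization, projection or sample splitting. To our knowledge, the earlier guarantees for Gauss--Newton iterations at this sample size all need a small initial error. Theorem~\ref{thm:balanced} covers every incoherent matrix, with a sample size polynomial in $\mu,r,\kappa$. Theorem~\ref{thm:local} treats deterministic patterns and the asymptotic rate. The limitations of these results are listed in Remark~\ref{rem:limits}.

Our probabilistic argument uses leave-one-out sequences \cite{MWCC,DC}. The comparison with a fully observed trajectory is in the spirit of \cite{KC}, and a finite leave-one-out phase followed by a deterministic one appears in \cite{CLY}. That minimal norm solutions tend to balance the factors was observed for \texttt{GNMR} in \cite{GNMR}.

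\section{The \RR{} Algorithm}

Given $U_t\in\mathbb R^{m\times r}$ and $V_t\in\mathbb R^{n\times r}$ with unit norm columns, an iteration of \cite[Algorithm 1]{BNZ} has two steps.

\medskip\noindent
{\bf Step I.} Let $(\tilde U_t,\tilde V_t)$ be the minimizer of $\|\tilde UV_t^\top+U_t\tilde V^\top-X\|_{F(\Omega)}$ of smallest Euclidean norm, where $\|\cdot\|_{F(\Omega)}$ is the Frobenius norm of the entries in $\Omega$.

\medskip\noindent
{\bf Step II.} With $\ColNorm$ rescaling each column to unit norm, set
\[
U_{t+1}=\ColNorm\big(U_t+\ColNorm(\tilde U_t)\big),\qquad
V_{t+1}=\ColNorm\big(V_t+\ColNorm(\tilde V_t)\big).
\]

The current estimate is $\hat X_t=\tilde U_tV_t^\top+U_t\tilde V_t^\top$. Truncating it to rank $r$ at most doubles its error. We say that \RR{} \emph{converges with constant $C$} if all iterates are well defined and
\begin{equation}\label{eq:rate}
\|\hat X_t-X_0\|_F\le (C/t)^{t/2}\,\|X_0\|_F\qquad\text{for all }t\ge1 .
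\end{equation}

\noindent
{\bf Sampling.} In the \emph{uniform model} each entry is observed independently with probability $p$. In the \emph{symmetric model} $m=n$, this is done for $i\le j$, and $\Omega$ is completed by symmetry. We say that $\Omega$ \emph{determines} the tangent space $\mathbb T(U,V)=\{AV^\top+UB^\top\}$ if no nonzero matrix in this space vanishes on $\Omega$.

\medskip\noindent
{\bf Aligned Initial Guesses.} Let $0<\delta<1$. For $r=1$, a pair of unit vectors is \emph{$\delta$-aligned} if $\alpha=U_*^\top U$ and $\beta=V_*^\top V$ satisfy $\alpha\beta>0$ and $\alpha^2,\beta^2\ge\delta$. As $\delta$ varies, these are exactly the initial guesses of \cite{BNZ}. For $r\ge2$, a pair with unit norm columns is $\delta$-aligned if
\begin{equation}\label{eq:aligned}
U_*^\top U=V_*^\top V,\qquad U^\top U=V^\top V\succeq\delta^2I,\qquad
\|(I-\Pi_U)U_*\Sigma^{1/2}\|^2\le(1-\delta)\sigma_r .
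\end{equation}
The two equalities are automatic when $X_0\succeq0$ and $U=V$. If $\kappa=1$, the last condition holds for some $\delta$ as soon as $U_*^\top U$ is invertible.

\medskip\noindent
{\bf Spectral Initial Guesses.} Let $\hat U\hat\Sigma\hat V^\top$ be the rank $r$ SVD of $X/p$. The \emph{SVD guess}, used in \cite{BNZ}, is $(\hat U,\hat V)$. A \emph{balanced spectral guess} is $(\hat UP_0,\hat VP_0)$, where $P_0$ is any $r\times r$ matrix with unit norm columns and $P_0P_0^\top=r\hat\Sigma/\tr\hat\Sigma$. Such a matrix exists by the Schur--Horn theorem and can be found with $r-1$ plane rotations \cite{BM}. Likewise, a \emph{balanced solution} is a pair $(U_*P,V_*P)$ with unit norm columns and $PP^\top=r\Sigma/\tr\Sigma$.

\section{Theoretical Analysis}

We start with a formula for Step I, and then state the four theorems. Throughout, we write $(A,B)=2(\tilde U,\tilde V)$, $G_U=U^\top U$ and $G_V=V^\top V$, and a superscript $+$ marks the next iterate.

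\begin{lemma}\label{lem:step}
If $U,V$ have full column rank, then $U^\top A=B^\top V=:S$, and
\begin{equation}\label{eq:step}
A=(2\hat XV-US)G_V^{-1},\quad B=(2\hat X^\top U-VS^\top)G_U^{-1},\quad G_US+SG_V=2U^\top\hat XV .
\end{equation}
Thus $(A,B)$ is the only pair with $AV^\top+UB^\top=2\hat X$ and $U^\top A=B^\top V$. If all entries are observed, $\hat X$ may be replaced by $X$ in \eqref{eq:step}.
\end{lemma}
\begin{proof}
The minimal norm solution is orthogonal to all kernel elements $(UZ,-VZ^\top)$, which gives $U^\top A=B^\top V$. Multiplying $AV^\top+UB^\top=2\hat X$ by $V$, by $U^\top$, and by both gives \eqref{eq:step}. The equation for $S$ has a unique solution since $G_U,G_V\succ0$. With all entries observed, $X-\hat X=(I-\Pi_U)X(I-\Pi_V)$.
\end{proof}

In the following theorems $c$ is an absolute constant.

\begin{theorem}\label{thm:full}
Let $\Omega=[m]\times[n]$. From any $\delta$-aligned initial guess, \RR{} converges with constant $(2r\kappa/\delta)^c$.
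\end{theorem}

\begin{theorem}\label{thm:main}
There is $C=C(r,\kappa,\mu,\delta)$ such that the following holds. Let $X_0$ be $\mu$-incoherent, let $p\ge C\log n/n$, and assume one of the following:
\begin{itemize}
\item[(a)] $\Omega$ follows the uniform model and $\kappa<3+2\sqrt2$;
\item[(b)] $\Omega$ follows the symmetric model, $X_0\succeq0$ and $U_1=V_1$, with $\kappa$ arbitrary.
\end{itemize}
Let $(U_1,V_1)$ be either the SVD guess, or any fixed pair with unit norm columns such that $|U_1-U'|+|V_1-V'|\le1/C$ for some $\delta$-aligned pair with $|U'|,|V'|\le\sqrt{\mu r}$. Then with probability at least $1-n^{-10}$, \RR{} converges with constant $C$. If $r=1$, then moreover $\|\hat X_t-X_0\|_F\le C\,2^{-2^t/C}\|X_0\|_F$.
\end{theorem}

\begin{theorem}\label{thm:balanced}
Let $X_0$ be $\mu$-incoherent and let $C=(2\mu r\kappa)^c$. In the uniform model with $p\ge C\log n/n$, with probability at least $1-n^{-10}$, \RR{} converges with constant $C$ from every balanced spectral guess.
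\end{theorem}

\begin{theorem}\label{thm:local}
Suppose that $\Omega$ determines $\mathbb T(U_*,V_*)$. Then there are a neighborhood $\mathcal U$ of the balanced solutions and a constant $C$, depending on $X_0$ and $\Omega$, such that:
\begin{itemize}
\item[(i)] \RR{} converges with constant $C$ from every initial guess in $\mathcal U$.
\item[(ii)] If no nonempty proper subfamily of $\sigma_1,\dots,\sigma_r$ has the same mean as the whole family, then on $\mathcal U$ we have $\|\hat X_t-X_0\|_F\le Ce^{-t^2/C}$.
\item[(iii)] If $r=2$, $\sigma_1>\sigma_2$ and $m\ge4$, then on a nonempty open subset of $\mathcal U$,
\[
\|\hat X_t-X_0\|_F=\rho^{\,t^2+O(t)},\qquad \rho=\frac{4\sigma_1\sigma_2}{(\sigma_1+\sigma_2)^2}.
\]
In particular, the convergence is not of any order greater than one.
\end{itemize}
\end{theorem}

\begin{remark}
The bound $\sigma_r$ in \eqref{eq:aligned} is sharp. Let $X_0\succeq0$, and let $U_1=V_1$ consist of the first $r-1$ columns of $U_*$ and a unit vector in $\ker X_0$. Then the squared norm in \eqref{eq:aligned} equals $\sigma_r$. By \eqref{eq:step}, as long as the fully observed iterates are defined, they stay orthogonal to the last column of $U_*$.
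\end{remark}

\begin{remark}
The entry functionals span the dual of $\mathbb T(U_*,V_*)$. Hence for every $X_0$, Theorem~\ref{thm:local} applies to some pattern with exactly $r(m+n-r)$ entries.
\end{remark}

\begin{remark}\label{rem:limits}
Our sample sizes are optimal in $n$. Their dependence on $\mu,r,\kappa$ is worse than that known for the other algorithms in \cite{CLY,Hariri}, and in Theorem~\ref{thm:main} it is not explicit. The number $3+2\sqrt2$ is exactly where alignment becomes linearly unstable at the pair $(U_*,V_*)$, see \eqref{eq:multiplier}. We do not know whether case (a) holds beyond it. Noise is not treated.
\end{remark}

We prove Theorems~\ref{thm:full} and~\ref{thm:local} in this section, and Theorems~\ref{thm:main} and~\ref{thm:balanced} in Appendix~\ref{app:random}.

\medskip\noindent
{\bf Conventions.} Rescaling $X_0$ does not change $(U_t,V_t)$, so we assume $\tr\Sigma=r$. Let $\Gamma\ge2$ be an upper bound on $r$ and $\kappa$, and on $\mu$ and $1/\delta$ when they are present. The letter $L$ denotes a quantity bounded by an absolute power of $\Gamma$, which may change from line to line. A smallness requirement such as $\epsilon\le1/L$ refers to a sufficiently large power. The letter $C$ denotes constants that need not be polynomial in $\Gamma$.

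\medskip\noindent
{\bf Coordinates.} If $U_*^\top U$ and $V_*^\top V$ are invertible, we can write uniquely
\[
U=\ColNorm(\bar UP),\quad V=\ColNorm(\bar VQ),\qquad \bar U=U_*+\xi,\quad \bar V=V_*+\zeta,
\]
where $U_*^\top\xi=0$, $V_*^\top\zeta=0$, and $P,Q\in\mathbb R^{r\times r}$ have unit norm columns. We call $\theta=(P,Q)$ the \emph{frame} and $(\theta,\xi,\zeta)$ the \emph{state}. The subspace error is $e=\|\xi\|_F+\|\zeta\|_F$. Let $E=(E_U,E_V)$ be the minimal norm minimizer of
\begin{equation}\label{eq:E}
\|E_U\bar V^\top+\bar UE_V^\top-\xi\Sigma\zeta^\top\|_{F(\Omega)} .
\end{equation}
The matrix $X_0-\xi\Sigma\zeta^\top=\bar U\Sigma V_*^\top-\xi\Sigma\bar V^\top$ lies in $\mathbb T(U,V)$. So if $\Omega$ determines this space, then
\begin{equation}\label{eq:Xhat}
\hat X=X_0-\xi\Sigma\zeta^\top+E_U\bar V^\top+\bar UE_V^\top .
\end{equation}
Let $\gamma$ be the pair of Gram matrices of $[U_*,\xi,E_U]$ and $[V_*,\zeta,E_V]$. We call a state \emph{regular} if, in the fully observed step from it, all $S_{ii}$ and the smallest singular values of $U_*^\top U$, $V_*^\top V$, $U_*^\top U^+$, $V_*^\top V^+$ are at least $1/L$.

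\begin{lemma}\label{lem:smooth}
There are functions $f_0,\dots,f_4$ of $(\theta,\gamma,\Sigma)$, independent of $m,n,\Omega$, such that whenever they are defined and $\Omega$ determines $\mathbb T(U,V)$, the next state is
\begin{equation}\label{eq:rec}
\theta^+=f_0,\qquad \xi^+=\xi f_1+(I-\Pi_{U_*})E_Uf_2,\qquad \zeta^+=\zeta f_3+(I-\Pi_{V_*})E_Vf_4 .
\end{equation}
Consider the argument $(\theta,\gamma,\Sigma)$ of the fully observed step from a regular state. In the Euclidean ball of radius $1/L$ around it, the $f_i$ are defined, and they and their first two derivatives are bounded by $L$.
\end{lemma}
\begin{proof}
Insert \eqref{eq:Xhat} into \eqref{eq:step} and apply Step II. All inner products involved are determined by $(\theta,\gamma,\Sigma)$. So $U^+=U_*c_0+\xi c_1+E_Uc_2$, with $r\times r$ coefficients that depend only on this argument. Put $P'=U_*^\top U^+=c_0+U_*^\top E_Uc_2$. Then $P^+=\ColNorm(P')$, $f_1=c_1P'^{-1}$ and $f_2=c_2P'^{-1}$, and similarly for $V$.

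These formulas use an absolutely bounded number of matrix sums, products, inversions and normalizations. The inverted objects are $G_U$, $G_V$, the map $S\mapsto G_US+SG_V$, and $P'$ with its counterpart for $V$. At a regular state their inverses are bounded by $L$. The normalized columns have norm at least $1/L$. In particular, the columns $u_i$ of $U$ and $a_i$ of $A$ satisfy $\|a_i\|\ge S_{ii}$ and $\|u_i+a_i/\|a_i\|\|\ge1$. The chain rule gives the claim.
\end{proof}

The next lemma is the source of global convergence.

\begin{lemma}\label{lem:sym}
Let $X_0=YY^\top$ be fully observed, where $Y=U_*\Sigma^{1/2}$, and let $U=V$ have full rank. Write $Y=UR+Y_\perp$ with $U^\top Y_\perp=0$, and assume that $K=RR^\top$ is invertible. Put $d_i=\|a_i\|$, $s_i=u_i^\top a_i$, $D=\diag(d_i)$, $\bar D=\diag(\frac{d_i+s_i}2)$ and $Z=D+G_U^{-1}U^\top A$. Then $U^+=V^+$ has full rank, and
\begin{align}
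&d_i\ge s_i\ge\lambda_{\min}(K),\qquad \|A\|_F^2\le4r\|K\|,\label{eq:sym1}\\
&X_0-Y_\perp Y_\perp^\top\preceq U^+\bar D\,U^{+\top},\label{eq:sym2}\\
&\|Y_\perp^+\|^2\le\big(1-4\lambda_{\min}(K)^2/\|Z\|^2\big)\|Y_\perp\|^2.\label{eq:sym3}
\end{align}
\end{lemma}
\begin{proof}
Here $\hat X=X_0-Y_\perp Y_\perp^\top$. Let $M=UU^\top$ and $\Lambda=2\int_0^\infty e^{-sM}UKU^\top e^{-sM}ds$. Then $\Lambda M+M\Lambda=2UKU^\top$, and the uniqueness in Lemma~\ref{lem:step} gives
\[
A=B=\Lambda U+2Y_\perp R^\top .
\]
Since $\lambda_{\min}(K)M\preceq UKU^\top\preceq\|K\|M$, we have $\lambda_{\min}(K)\Pi_U\preceq\Lambda\preceq\|K\|\Pi_U$. This bounds $s_i=u_i^\top\Lambda u_i$. Also $\|A\|_F^2=\tr(\Lambda UKU^\top)+4\|Y_\perp R^\top\|_F^2\le4\|K\|\|Y\|_F^2$, which proves \eqref{eq:sym1}.

We have $U^+=\ColNorm(UD+A)$ and $\|d_iu_i+a_i\|^2=4d_i\bar D_{ii}$. Hence
\[
4U^+\bar DU^{+\top}=(UD+A)D^{-1}(UD+A)^\top=4\hat X+(UD-A)D^{-1}(UD-A)^\top,
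\]
which proves \eqref{eq:sym2}.

Finally, $\Lambda U=U(Z-D)$, so the equation for $\Lambda$ reads $Z+Z^\top=2(D+K)$. Thus $Z$ is invertible, and $UD+A=UZ+2Y_\perp R^\top$ has full rank. Moreover
\[
Y-(UD+A)Z^{-1}R=Y_\perp\mathcal C,\qquad \mathcal C=I-2R^\top Z^{-1}R,
\]
so $\|Y_\perp^+\|\le\|Y_\perp\|\|\mathcal C\|$. The matrix $\mathcal C$ is a Cayley transform, and the classical computation for such transforms gives
\[
\mathcal C^\top\mathcal C=I-2R^\top Z^{-\top}(Z+Z^\top-2K)Z^{-1}R=I-4R^\top Z^{-\top}DZ^{-1}R .
\]
Together with \eqref{eq:sym1}, this proves \eqref{eq:sym3}.
\end{proof}

\noindent
{\bf Dynamics of the Frame.} If $\xi=\zeta=0$ then $E=0$, and we denote the corresponding $\gamma$ by $\gamma_*$. The map $\psi(\theta)=f_0(\theta,\gamma_*,\Sigma)$ is the \RR{} step for the fully observed $r\times r$ matrix $\Sigma$. Let $F(\theta)=\max\{\|f_1\|,\|f_3\|\}$, evaluated at $(\theta,\gamma_*,\Sigma)$. To first order, one step multiplies $e$ by at most $F(\theta)$. For $\theta=(P,P)$, let $A=\Lambda P$, $D$ and $P^+$ be as in Lemma~\ref{lem:sym} for the $r\times r$ problem, and define
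\[
\Phi(P)=\|A\|_F^2,\qquad \Delta(P)=\|A-PD\|_F .
\]

\begin{lemma}\label{lem:lyap}
Let $P$ be invertible with unit norm columns, and let $\tau=\smin(P)$. Then
\begin{gather}
\Phi(P^+)\le\Phi(P)-\tfrac14\Delta(P)^2,\label{eq:lyap}\\
\frac{\sigma_r^2}{\tau^2}\le\Phi(P)\le\frac{4r^2}{\tau^2},\qquad
\frac{\|PP^\top-\Sigma\|_F^2}{r}\le\Phi(P)-r=\|A-P\|_F^2\le\frac{r\|PP^\top-\Sigma\|_F^2}{\tau^4}.\label{eq:Phi}
\end{gather}
If $\Phi(P)\le L$, then the state $((P,P),0,0)$ is regular and $F(P,P)+\|P^+-P\|_F\le L\Delta(P)$.
\end{lemma}
\begin{proof}
We have $\Phi(P)=\tr(\Lambda\Sigma)=2\int_0^\infty\tr(e^{-sM}\Sigma e^{-sM}\Sigma)\,ds$, which is monotone in $\Sigma\succeq0$. By \eqref{eq:sym2}, $\Phi(P^+)$ can only grow if $\Sigma$ is replaced by $P^+\bar DP^{+\top}$. That matrix is fitted exactly by $A=B=P^+\bar D$, so minimality of the norm gives
\[
\Phi(P^+)\le\sum_i\bar D_{ii}^2\le\sum_i\frac{d_i(d_i+s_i)}2=\Phi(P)-\frac14\sum_i\|a_i-d_iu_i\|^2 .
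\]
For a unit vector $w$ we have $\sigma_r\le w^\top\Sigma w=w^\top PA^\top w\le\|P^\top w\|\|A\|_F$. This and \eqref{eq:sym1} give the first part of \eqref{eq:Phi}. For the second part, use $\tr(P^\top A)=\tr\Sigma=\|P\|_F^2=r$ and
\[
2(\Sigma-M)=(A-P)P^\top+P(A-P)^\top=(\Lambda-I)M+M(\Lambda-I).
\]
Regularity follows from \eqref{eq:lyap}, \eqref{eq:Phi} and $s_i\ge\lambda_{\min}(K)\ge\sigma_r/r$. At $\gamma_*$, before the last normalization, the coefficients of $U_*$ and of $\xi$ in $U^+$ are $PD+A$ and $P(D-S(P^\top P)^{-1})$, where $S=A^\top P$. Hence
\begin{equation}\label{eq:f1}
f_1=f_3=P\,(PD-A)^\top P^{-\top}(PD+A)^{-1}.
\end{equation}
This and $P^+=\ColNorm(2P+(A-PD)D^{-1})$ give the last claim.
\end{proof}

We will use two elementary bounds. If $\phi_1,\dots,\phi_k\ge0$, $\sum\phi_s^2\le H$ and $q>0$, then
\begin{equation}\label{eq:prod}
\prod_s\phi_s\le(H/k)^{k/2},\qquad \prod_s(\phi_s+q/2)\le q^k\exp(H/q^2).
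\end{equation}
They follow from the AM--GM inequality and from $y+\frac12\le\exp(y^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:full}]
For $r\ge2$, the matrices $[U_*,U_1]$ and $[V_*,V_1]$ have the same Gram matrix, so an isometry between their column spaces maps one to the other. By \eqref{eq:step} it maps $U_t$ to $V_t$ for all $t$, and $U_t$ is the run for $U_*\Sigma U_*^\top$ from $(U_1,U_1)$. For $r=1$ we may assume $\alpha,\beta>0$. Then $A=\beta(2U_*-\alpha U)$, so $U^+$ does not depend on $\beta$, and $\alpha^+>0$. The same holds for $V$. In both cases Lemma~\ref{lem:sym} describes each of the sequences $U_t$ and $V_t$, and $P_t=Q_t$.

Suppose that $\|Y_\perp\|^2\le(1-\delta)\sigma_r$ and $\tau=\smin(U)>0$. Then $R^\top G_UR=\Sigma-Y_\perp^\top Y_\perp\succeq\delta\sigma_rI$, so $\lambda_{\min}(K)\ge\delta\sigma_r/r$. Also $\|K\|\le r/\tau^2$, so $\|\bar D\|\le\|A\|_F\le2r/\tau$. The $r$-th eigenvalue of the left side of \eqref{eq:sym2} is at least $\delta\sigma_r$. Therefore
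\[
\smin(U^+)^2\ge\tau\,\delta\sigma_r/(2r).
\]
By induction and \eqref{eq:sym3}, $\smin(U_t)\ge\delta\sigma_r/(2r)$ for all $t$. Hence $\|Z\|\le L$, and $\|Y_\perp\|$ contracts by $1-1/L$ at each step. Since $U^\top Y=G_UR$, all states are regular, and $\Phi(P_t)\le L$. The singular values of $\xi$ and of $Y_\perp\Sigma^{-1/2}$ are the tangents and the sines of the same angles, whose cosines are at least $1/L$. So $e_t\le L(1-1/L)^t$.

Next we improve this rate. Lemma~\ref{lem:step}, applied to \eqref{eq:E}, gives $E_U=(\xi\Sigma\zeta^\top\zeta-\bar US')G_{\bar V}^{-1}$ with $\|S'\|\le Le^2$, and similarly for $E_V$. So $\|E\|_F\le Le^2$, and by \eqref{eq:rec} each step multiplies $\xi_t$ and $\zeta_t$ on the right by $r\times r$ matrices. Let $\phi_t\le L$ be the larger of their norms. After $L$ steps we have $e_t\le1/L$, and then Lemmas~\ref{lem:smooth} and~\ref{lem:lyap} give
\[
\phi_t\le L\big(\Delta(P_t)+e_t^2\big),\qquad \Phi(P_{t+1})\le\Phi(P_t)-\tfrac14\Delta(P_t)^2+Le_t^2 .
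\]
Summing, $\sum_t\phi_t^2\le L$. By \eqref{eq:prod},
\begin{equation}\label{eq:pop}
e_{t+1}\le(L/t)^{t/2}e_1,\qquad |\xi_{t+1}|+|\zeta_{t+1}|\le(L/t)^{t/2}\big(|\xi_1|+|\zeta_1|\big).
\end{equation}
Since $\|\hat X_t-X_0\|_F\le Le_t$ by \eqref{eq:Xhat}, and $\|X_0\|_F\ge1$, the theorem follows.
\end{proof}

With missing entries the equality $P_t=Q_t$ is lost in general, so we need a stability result. Call a run \emph{$\epsilon$-admissible} if $e_1\le\epsilon$, $\|P_1-Q_1\|_F\le\epsilon$, $\Phi(P_1)\le\Gamma$, and one of the following holds:
\[
\text{(S) }P_t=Q_t\text{ whenever defined};\qquad
\text{(K) }\kappa<3+2\sqrt2;\qquad
\text{(B) }\Phi(P_1)\le r+\epsilon .
\]
Below, \emph{$\epsilon$ is small} means $\epsilon\le\epsilon_0(\Gamma,\kappa)$, where in case (B) one may take $\epsilon_0=1/L$. Put $\omega_t=\|P_t-Q_t\|_F$ and $\nu_t=\|\theta_{t+1}-\psi(\theta_t)\|_F$. The following auxiliary lemma is proved in Appendix~\ref{app:frame}.

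\begin{lemma}\label{lem:frame}
Let $\epsilon$ be small, and suppose that an $\epsilon$-admissible run has $\sum_{t<T}\nu_t\le\epsilon$. Then
\[
\max_{t\le T}\Phi(P_t)\le\Phi(P_1)+L\sqrt\epsilon,\qquad\sum_{t\le T}\omega_t\le\sqrt\epsilon,\qquad
\sum_{t\le T}F(\theta_t)^2\le L\big(\Phi(P_1)-r+\sqrt\epsilon\big).
\]
\end{lemma}

Call step $t$ \emph{accurate} if $\Omega$ determines $\mathbb T(U_t,V_t)$ and $\|E_t\|_F\le\sqrt\epsilon\,2^{-t}e_t$.

\begin{lemma}\label{lem:local}
Let $\epsilon$ be small, and suppose that the steps $t<T$ of an $\epsilon$-admissible run are accurate. Put $\phi_t=F(\theta_t)+\epsilon^{1/4}2^{-t}$. Then the states up to time $T$ are defined, and
\[
\nu_t\le\epsilon2^{-t},\quad e_{t+1}\le\phi_te_t\quad(t<T),\qquad
\sum_{t\le T}\phi_t^2\le H:=L\big(\Phi(P_1)-r+\sqrt\epsilon\big).
\]
If all steps are accurate, the run converges with constant $L$.
\end{lemma}
\begin{proof}
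We use induction on $T$. The bound on $\sum\phi_t^2$ always follows from the bounds on $\nu_t$ by Lemma~\ref{lem:frame}. Assume the claim for $T$, and let step $T$ be accurate. By \eqref{eq:prod} with $q=\frac12$,
\begin{equation}\label{eq:geo}
e_T\le\epsilon\exp(4H)\,2^{1-T}.
\end{equation}
Note that $H\le1$ in case (B). We have $\|\gamma_T-\gamma_*\|_F\le L(e_T^2+\|E_T\|_F)$ and $\omega_T\le\sqrt\epsilon$. So Lemma~\ref{lem:smooth} applies around the regular state $((P_T,P_T),0,0)$. For small $\epsilon$ it gives $\nu_T\le L(e_T^2+\|E_T\|_F)\le\epsilon2^{-T}$ and $e_{T+1}\le(F(\theta_T)+L\sqrt\epsilon\,2^{-T})e_T\le\phi_Te_T$. This completes the induction. The last claim follows from \eqref{eq:prod} and \eqref{eq:Xhat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
In this proof constants may depend on $X_0$ and $\Omega$.

(i) By continuity, for small $e$ we have $\|Z\|_F\le C\|Z\|_{F(\Omega)}$ on $\mathbb T(U,V)$. By Lemma~\ref{lem:step}, applied to \eqref{eq:E}, this gives $\|E\|_F\le Ce^2$. By \eqref{eq:Phi}, runs that start near a balanced solution are $\epsilon$-admissible of type (B). If $\epsilon$ is small enough, induction and \eqref{eq:geo} show that all steps are accurate. Now apply Lemma~\ref{lem:local}.

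(ii) If $PP^\top=\Sigma$, then $G=P^\top P$ has unit diagonal and eigenvalues $\sigma_i$. The graph of its nonzero entries is connected, since otherwise a diagonal block would give a proper subfamily with mean one. For any $P$, the symmetry of $P^\top A$ gives $|G_{ij}||d_i-d_j|\le C\Delta(P)$, and $\tr(P^\top A)=r$ gives $|\tr D-r|\le C\Delta(P)$. By compactness, near the balanced solutions $\|D-I\|\le C\Delta(P)$, and so
\[
\Phi(P)-r=\|A-P\|_F^2\le C\Delta(P)^2 .
\]
The run stays in this region by Lemma~\ref{lem:frame}. Since $\nu_t\le\epsilon2^{-t}$, inequality \eqref{eq:omegaB} in Appendix~\ref{app:frame} shows that $\omega_t$ decays geometrically. By \eqref{eq:B1}, so do $\Phi(P_t)-r$ and $\Delta(P_t)$, and by \eqref{eq:B2} so does $\phi_t$. Multiplying the $\phi_t$ proves (ii).

(iii) Here $\sigma_1+\sigma_2=2$, so $\rho=\sigma_1\sigma_2$. Let $P_*$ have columns $u_i$ at angles $\pm\vartheta$, where $2\cos^2\vartheta=\sigma_1$. Then $P_*P_*^\top=\Sigma$ and $\Lambda=I$. We linearize $\psi$ at $(P_*,P_*)$. By Lemma~\ref{lem:D} in Appendix~\ref{app:frame}, its derivative vanishes on opposite perturbations of $P$ and $Q$. Under equal perturbations, $\dot\Lambda\Sigma+\Sigma\dot\Lambda=-2\dot M$, and the step turns $u_i$ by the angle $\frac12\langle u_i^\perp,\dot\Lambda u_i\rangle$. Here $u_i^\perp$ is $u_i$ rotated by $\pi/2$. There are two cases.
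\begin{itemize}
\item Increasing $\vartheta$ at unit speed gives $\dot\Lambda=2\diag(\tan\vartheta,-\cot\vartheta)$. The turns are $\mp1$, and they cancel the perturbation.
\item Rotating both columns at unit speed gives $\dot\Lambda=-(\sigma_1-\sigma_2)\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Both turns equal $-(\sigma_1-\sigma_2)^2/4=\rho-1$.
\end{itemize}
Let $y$ be the common rotation angle, and let $z\in\mathbb R^3$ be the coordinates along the three directions that are annihilated. Then
\[
y^+=\rho y+O(y^2+\|z\|^2+e^2),\qquad z^+=O(y^2+\|z\|^2+e^2).
\]
To first order in $y$, the columns of $PD-A$ are $2(1-\rho)y\,u_i^\perp$. By \eqref{eq:f1}, both $f_1$ and $f_3$ therefore equal $yF_*+O(y^2+\|z\|+e^2)$ for an invertible matrix $F_*$.

Let $\varsigma=\min\{\smin(\xi),\smin(\zeta)\}$. Consider initial guesses with $y_1>0$ small, $\|z_1\|<y_1^2$, $e_1<y_1^3$ and $\varsigma_1>e_1/3$. They form an open set, which is nonempty since $m\ge4$. By induction, $\|z_t\|\le Cy_t^2$, $e_t\le y_t$, and $y_t$ is within a constant factor of $y_1\rho^t$. Moreover, for some $b>0$ and $C_1\ge1$,
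\[
e_{t+1}\le C_1y_te_t,\qquad \varsigma_{t+1}\ge2by_t\varsigma_t-C_1e_t^2 .
\]
With $\pi_t=\prod_{s<t}y_s$ we get $e_t\le e_1C_1^{t-1}\pi_t$. The bound $\varsigma_t\ge\frac13e_1b^{t-1}\pi_t$ then follows by induction, provided that $3e_1(C_1^2/b)^t\pi_t\le y_t$ for all $t$. This holds for small $y_1$, since $\pi_t\le C^t\rho^{t(t-1)/2}$ and $e_1<y_1^3$. Thus both $e_t$ and $\varsigma_t$ equal $\rho^{t^2/2+O(t)}$. Finally, by \eqref{eq:Xhat},
\[
Ce_t^2\ge\|\hat X_t-X_0\|_F\ge\|(I-\Pi_{U_t})\xi_t\Sigma\zeta_t^\top(I-\Pi_{V_t})\|_F\ge\tfrac12\sigma_2\varsigma_t^2 ,
\]
where the last step uses $\xi^\top(I-\Pi_U)\xi=\xi^\top\xi(I+\xi^\top\xi)^{-1}$.
\end{proof}

\appendix

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:balanced}}\label{app:random}

Fix $\eta\in(0,1)$, to be chosen independently of $n$, and assume $np\ge60r^4\eta^{-2}\log n$. Since $p\le1$, decreasing $\eta$ also forces $n$ to be large. Let $W_{ij}=p^{-1}1_{(i,j)\in\Omega}-1$. Put $W^{(0)}=W$, and for $\ell\in[n]$ let $W^{(\ell)}$ be $W$ with column $\ell$ and row $\ell$ (if $\ell\le m$) set to zero. In both models, $W^{(\ell)}$ is independent of that row and of that column, and each of them has independent entries.

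\medskip\noindent
{\bf Families.} A \emph{family} is a list $Z=(Z^{(0)},\dots,Z^{(n)})$ of matrices of one size. Operations act member by member, and a single matrix is viewed as a constant family. Define
\[
\partial Z=\sqrt n\max_\ell\|Z^{(\ell)}-Z^{(0)}\|_F,\qquad \nn Z=|Z^{(0)}|+\partial Z
\]
for $m\times r$ and $n\times r$ matrices. For small objects, such as $\theta$, $\gamma$ and $r\times r$ coefficients, we use $\nn G=\|G^{(0)}\|_F+\partial G$. Then $\|Z^{(\ell)}\|_F\le|Z^{(\ell)}|\le\nn Z$, and
\begin{equation}\label{eq:leibniz}
\nn{ZG}\le\nn Z\max_\ell\|G^{(\ell)}\|+\|Z^{(0)}\|_F\,\partial G,\qquad \nn{Z^\top Z'}\le2\nn Z\nn{Z'} .
\end{equation}
Also $\partial(G^{-1})\le\max_\ell\|(G^{(\ell)})^{-1}\|^2\,\partial G$.

Let $M_i(Z_2,Z_3)=Z_2^\top\diag(W_{i\cdot})Z_3$. Call a pair of $n\times r$ families \emph{typical} if
\[
\|M_\ell(Z_2^{(\ell)},Z_3^{(\ell)})\|_F\le\eta|Z_2^{(\ell)}||Z_3^{(\ell)}|\qquad\text{for all }\ell\in[m].
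\]
This condition does not involve member $0$. For $m\times r$ families we use $W^\top$ in the same way. With $\circ$ the entrywise product, define the family $\mathcal T(Z_1,Z_2,Z_3)=(W\circ Z_1Z_2^\top)Z_3$, whose member $\ell$ uses $W^{(\ell)}$.

\begin{lemma}\label{lem:tri}
Assume $\|W\|\le\eta n$. For any matrices,
\begin{equation}\label{eq:T1}
\|(W\circ Z_1Z_2^\top)Z_3\|_F\le\eta|Z_1|\min\{\|Z_2\|_F|Z_3|,\ |Z_2|\|Z_3\|_F\}.
\end{equation}
If $(Z_2,Z_3)$ is a typical pair of families, then
\[
\max_i\|M_i(Z_2^{(0)},Z_3^{(0)})\|_F\le3\eta\nn{Z_2}\nn{Z_3},\qquad
\nn{\mathcal T(Z_1,Z_2,Z_3)}\le10\eta\nn{Z_1}\nn{Z_2}\nn{Z_3}.
\]
\end{lemma}
\begin{proof}
We begin with a standard spectral gap argument, cf.\ \cite{BJ}. The vectorized $M_i$ are the rows of $W\Xi$, where row $j$ of $\Xi$ is the tensor product of the $j$-th rows of $Z_2$ and $Z_3$. Hence
\[
\Big(\sum_i\|M_i(Z_2,Z_3)\|_F^2\Big)^{1/2}\le\eta\sqrt n\min\{\|Z_2\|_F|Z_3|,\ |Z_2|\|Z_3\|_F\}.
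\]
Row $i$ of $(W\circ Z_1Z_2^\top)Z_3$ is $(Z_1)_{i\cdot}M_i$, which gives \eqref{eq:T1}. The same display shows that replacing member $0$ by member $i$ in one argument of $M_i$ changes it by at most $\eta\nn{Z_2}\nn{Z_3}$. This gives the bound on $M_i$.

Now normalize $\nn{Z_k}=1$. Then $|\mathcal T^{(0)}|\le3\eta$. To pass from $\mathcal T^{(0)}$ to $\mathcal T^{(\ell)}$, replace $Z_1,Z_2,Z_3,W$ in this order. In Frobenius norm, the first replacement costs $3\eta/\sqrt n$ by the bound on $M_i$. The next two cost $\eta/\sqrt n$ each by \eqref{eq:T1}. Deleting row $\ell$ of $W$ costs $\eta/\sqrt n$ by typicality. Deleting column $\ell$ costs $\|W_{\cdot\ell}\|n^{-3/2}\le\eta/\sqrt n$. So $\partial\mathcal T\le7\eta$.
\end{proof}

For a family of states, let $E^{(\ell)}$ be the minimal norm solution of \eqref{eq:E}, with the squared entries summed with the nonnegative weights $1+W^{(\ell)}_{ij}$. For $\ell=0$ this is the original $E$. Put $x=\nn\xi+\nn\zeta$ and $g=\partial\theta$. The symbol $e$ refers to member $0$, so $e\le x$. Write $\mathcal JE=E_U\bar V^\top+\bar UE_V^\top$ and
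\[
\mathcal AE=\big(E_UG_{\bar V}+\bar U\bar U^\top E_U,\ \ E_VG_{\bar U}+\bar V\bar V^\top E_V\big).
\]

\begin{lemma}\label{lem:sampled}
Assume $\|W\|\le\eta n$, $x\le\Gamma$ and $\eta\le1/L$. Suppose that $(\bar V,\bar V)$, $(\zeta,\bar V)$, $(E_V,\bar V)$ and their counterparts for $U$ are typical. Then $\Omega$ determines the tangent space of member $0$, and
\[
\nn E\le Lx^2,\qquad \nn{E-\mathcal A^{-1}\mathcal J^*(\xi\Sigma\zeta^\top)}\le L\eta,\qquad \|E^{(0)}\|_F\le Lxe .
\]
\end{lemma}
\begin{proof}
If $E$ is orthogonal to $\ker\mathcal J$, then $\bar U^\top E_U=E_V^\top\bar V$ and so $\mathcal J^*\mathcal JE=\mathcal AE$. The normal equations thus read
\begin{equation}\label{eq:normal}
\mathcal AE=\mathcal J^*(\xi\Sigma\zeta^\top)+\mathcal J^*\big(W\circ(\xi\Sigma\zeta^\top-\mathcal JE)\big).
\end{equation}
The first component of the last term is
\[
\mathcal T(\xi\Sigma,\zeta,\bar V)-\mathcal T(E_U,\bar V,\bar V)-\mathcal T(\bar U,E_V,\bar V),
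\]
and the second is similar. By Lemma~\ref{lem:tri}, this term has family norm at most $L\eta(x^2+\nn E)$.

The first component of $\mathcal A^{-1}(Z,Z')$ is $(Z-\bar US)G_{\bar V}^{-1}$, where $G_{\bar U}S+SG_{\bar V}=\bar U^\top Z$. Every member has $G_{\bar U},G_{\bar V}\succeq I$. So by \eqref{eq:leibniz}, $\mathcal A^{-1}$ increases family norms by a factor of at most $L$. Therefore $\nn E\le Lx^2+L\eta\nn E$. Since $\nn E$ is finite, the first two bounds follow.

For member $0$ we have $\mathcal A\succeq I$. By \eqref{eq:T1} and the bound on $M_i$, the map $E\mapsto\mathcal J^*(W\circ\mathcal JE)$ has Euclidean operator norm at most $L\eta\le\frac12$. If $\mathcal JE$ vanishes on $\Omega$ and $E\perp\ker\mathcal J$, then $\mathcal AE+\mathcal J^*(W\circ\mathcal JE)=0$, and so $E=0$. Thus $\Omega$ determines the tangent space. The last bound follows from \eqref{eq:normal} and \eqref{eq:T1}.
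\end{proof}

\noindent
{\bf Leave-One-Out Runs.} Member $0$ of our family is the actual run. Member $\ell\ge1$ evolves by \eqref{eq:rec} with $E^{(\ell)}$, and stays in place if the $f_i$ are undefined.

For a fixed initial guess, all members start from that guess. For a spectral guess, fix an $n^{-1/2}$-net of the set of frames, with at most $n^{6r^2}$ points. We define members $\ell\ge1$ separately for each net point. Their initial frame is that point. Their initial subspaces are the leading singular subspaces of $X_0+W^{(\ell)}\circ X_0$, with $\xi=\zeta=0$ if these coordinates are undefined. Eventually we use the net point nearest to the actual $\theta_1$, so that $g_1\le1$.

For each net point, member $\ell$ is a function of $W^{(\ell)}$. Let $\mathcal G$ be the event that $\|W\|\le\eta n$ and that, for all net points and all $t\le n$, the pairs
\[
(V_*,V_*),\quad(V_*,\bar V_t),\quad(\bar V_t,\bar V_t),\quad(\zeta_t,\bar V_t),\quad(E_{V,t},\bar V_t)
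\]
and their counterparts for $U$ are typical.

We recall Bernstein's inequality \cite[Theorem 1.6]{Tropp}. If $Z_k$ are independent centered $a\times b$ matrices with $\|Z_k\|\le R$, and both $\|\sum\mathbb EZ_kZ_k^\top\|$ and $\|\sum\mathbb EZ_k^\top Z_k\|$ are at most $v$, then
\[
\mathbb P\Big(\big\|\textstyle\sum Z_k\big\|\ge s\Big)\le(a+b)\exp\Big(-\frac{s^2}{2v+2Rs/3}\Big).
\]
With $R=1/p$ and $v=n/p$, this gives $\mathbb P(\|W\|>\eta n)\le2n\exp(-\eta^2np/3)$. Conditionally on $W^{(\ell)}$, each entry of $M_\ell(Z_2^{(\ell)},Z_3^{(\ell)})/(|Z_2^{(\ell)}||Z_3^{(\ell)}|)$ is such a sum with $R=v=1/(np)$. It exceeds $\eta/r$ in absolute value with probability at most $2n^{-20r^2}$. There are at most $10r^2n^{2+6r^2}$ such entries, so $\mathbb P(\mathcal G)\ge1-n^{-10}$. From now on we assume $\mathcal G$.

\begin{lemma}\label{lem:phase2}
Let $\epsilon$ be small and let $\eta\le1/L$. Suppose that at some time $t_0\le n/2$ we have $x\le\epsilon$ and $g\le1$, and that the actual run from this time on is $\epsilon$-admissible. Renumber time so that $t_0=1$. Then all steps are accurate. If $r=1$ and $n\ge C$, then also $e_t\le2^{-2^{t-1}}$.
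\end{lemma}
\begin{proof}
Suppose that the steps before $t$ are accurate, that $x_t\le\epsilon^{3/4}2^{-t}$, and that $g_t\le n^{1/4}$. By Lemma~\ref{lem:sampled}, step $t$ is accurate and $\nn{\gamma_t-\gamma_*}\le Lx_t^2$. By Lemmas~\ref{lem:frame} and~\ref{lem:local}, the arguments of all members lie in the ball of Lemma~\ref{lem:smooth} for the state $((P_t,P_t),0,0)$ of the actual run. Hence $\partial f_i\le L(g_t+x_t^2)$, and all members of $f_1$ and $f_3$ have norm at most $\phi_t+L(x_t^2+n^{-1/4})$. Now \eqref{eq:rec} and \eqref{eq:leibniz} give, for some $L_1$ with $4\le L_1\le L$,
\begin{equation}\label{eq:xg}
g_{t+1}\le\tfrac12L_1(g_t+1),\qquad
x_{t+1}\le\big(\phi_t+L_1x_t+L_1n^{-1/4}\big)x_t+L_1e_tg_t .
\end{equation}
The frames of different members may thus separate exponentially. However, their distance $g_t$ enters $x_{t+1}$ only multiplied by $e_t$, which decays faster.

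Put $q=L_1^{-3}$ and $h=\exp(H/q^2)$. The number $h$ is bounded in terms of $\Gamma$, and in case (B) we have $h\le3$ for $\epsilon\le1/L$. Let $T_*$ be the first $t$ with $L_1^{t-1}\ge n^{1/4}$. Since $T_*\le n/2$, the event $\mathcal G$ covers all times up to $T_*$. We show by induction that
\[
g_t\le L_1^{t-1},\qquad x_t\le\epsilon^{3/4}2^{-t}\qquad(t\le T_*).
\]
Assume this up to some $t<T_*$. The bound on $g_{t+1}$ is immediate. For small $\epsilon$ and $n\ge L$, the bracket in \eqref{eq:xg} is at most $\phi_t+q/2$. Lemma~\ref{lem:local} and \eqref{eq:prod} give $e_s\le\epsilon hq^{s-1}$, and therefore
\[
x_{t+1}\le hq^t\epsilon+\sum_{s\le t}hq^{t-s}\cdot L_1\epsilon h(qL_1)^{s-1}\le Lh^2\epsilon\,2^{-t}\le\epsilon^{3/4}2^{-t-1}.
\]
So the steps up to $T_*$ are accurate.

Let $t\ge T_*$, and suppose that all earlier steps are accurate. Then $\sqrt n\,e_t\le\sqrt n\,\epsilon hq^{t-1}\le\epsilon hL_1^{1-t}$. Apply Lemma~\ref{lem:sampled} to a new family, in which member $0$ is the actual state and all other members have $\xi=\zeta=0$. The typicality conditions reduce to those for $(V_*,V_*)$ and $(U_*,U_*)$, and $x\le2\sqrt n\,e_t$. Hence $\|E_t\|_F\le L\sqrt n\,e_t^2$, and step $t$ is accurate.

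If $r=1$, frames are pairs of signs, so $g_t=0$ and $F(\theta_t)=0$. The same computation then gives $x_{t+1}\le Lx_t^2$ for $t<T_*$, and so $x_t\le2^{-2^t}$ for $t\le T_*$. For $n\ge C$ this implies $L\sqrt n\,e_{T_*}\le2^{-2^{T_*-1}}$. From then on $e_{t+1}\le L\sqrt n\,e_t^2$, which proves the last claim.
\end{proof}

It remains to verify the hypotheses of Lemma~\ref{lem:phase2}, since Lemma~\ref{lem:local} then gives \eqref{eq:rate}. In case (a) of Theorem~\ref{thm:main}, condition (K) holds. In case (b), uniqueness of the minimal norm solution gives $U_t=V_t$ for all $t$, so (S) holds. Whenever we show $\Phi\le L$ below, we enlarge $\Gamma$ to this value before choosing $\epsilon$.

\begin{proof}[Proof of Theorem~\ref{thm:main} for a fixed initial guess]
Mark the fully observed run from $(U',V')$ by a superscript $\circ$. By the proof of Theorem~\ref{thm:full}, its states are regular, $P_t^\circ=Q_t^\circ$ and $\Phi(P^\circ_t)\le L$. Choose a small $\epsilon$. By \eqref{eq:pop}, there is $t_0=t_0(\Gamma,\epsilon)$ with $|\xi_{t_0}^\circ|+|\zeta_{t_0}^\circ|\le\epsilon/2$, and $|\xi_t^\circ|+|\zeta_t^\circ|\le C$ for all $t$. Put
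\[
b_t=\nn{\theta_t-\theta_t^\circ}+\nn{\xi_t-\xi_t^\circ}+\nn{\zeta_t-\zeta_t^\circ}.
\]
If the constant in the theorem is large enough, then $b_1\le\eta$.

Suppose that $b_t+\eta\le1/C$. Apply Lemma~\ref{lem:sampled} with $\Gamma$ replaced by $C$. The fully observed run has $E^\circ=\mathcal A^{-1}\mathcal J^*(\xi\Sigma\zeta^\top)$ at its own state. So the formula for $\mathcal A^{-1}$ and \eqref{eq:leibniz} give $\nn{E_t-E_t^\circ}+\nn{\gamma_t-\gamma_t^\circ}\le C(b_t+\eta)$. Lemma~\ref{lem:smooth} then gives $b_{t+1}\le C(b_t+\eta)$.

Thus $b_t\le(2C)^{t_0}\eta$ for all $t\le t_0$, if $\eta$ is small enough in terms of $\Gamma$ and $\kappa$. Decreasing $\eta$ further, the hypotheses of Lemma~\ref{lem:phase2} hold at time $t_0$. The errors before $t_0$ are bounded by $C$, and shifting time by $t_0$ only changes the constants in the two rates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for the SVD guess, and of Theorem~\ref{thm:balanced}]
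Consider the family $N=W\circ X_0$. We have $\|W^{(\ell)}\|\le\|W\|$, and $W\circ uv^\top=\diag(u)W\diag(v)$. So every member has $\|N^{(\ell)}\|\le L\eta$. By Weyl's inequality and Wedin's theorem \cite{Wedin}, the singular values move by at most $\|N^{(\ell)}\|$, and the sines of the angles between old and new singular subspaces are $O(\|N^{(\ell)}\|/\sigma_r)$. Hence every member has $\|\xi_1\|_F+\|\zeta_1\|_F\le L\eta$.

The columns of $(X_0+N)\bar V=U_*\Sigma+N\bar V$ span the same space as those of $\bar U$. Therefore
\[
\xi=(I-\Pi_{U_*})N\bar V\,(\Sigma+U_*^\top N\bar V)^{-1}.
\]
Since $N\bar V=\mathcal T(U_*\Sigma,V_*,\bar V)$, Lemma~\ref{lem:tri} and \eqref{eq:leibniz} give $\nn{\xi_1}\le L\eta(1+x_1)$. The same holds for $\zeta_1$, and so $x_1\le L\eta$.

We turn to the actual frame. The matrices $P'=U_*^\top\hat U$ and $Q'=V_*^\top\hat V$ are within $L\eta$ of orthogonal matrices. The singular vector equations give
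\[
\Sigma Q'=P'\hat\Sigma+O(L\eta),\qquad \Sigma P'=Q'\hat\Sigma+O(L\eta).
\]
Subtracting, $\Sigma(P'-Q')+(P'-Q')\hat\Sigma=O(L\eta)$, and so $\|P'-Q'\|_F\le L\eta$. For the SVD guess this gives $\omega_1\le L\eta$, and $\Phi(P_1)\le L$ by \eqref{eq:Phi}. For a balanced spectral guess, also $P'\hat\Sigma P'^\top=\Sigma+O(L\eta)$ and $\tr\hat\Sigma=r+O(L\eta)$. Hence $\omega_1\le L\eta$ and $P_1P_1^\top=\Sigma+O(L\eta)$, and \eqref{eq:Phi} gives $\Phi(P_1)\le r+L\eta$.

Taking $\eta=\epsilon/L$, Lemma~\ref{lem:phase2} applies with $t_0=1$. For a balanced guess we are in case (B), so $1/\epsilon$, $1/\eta$ and the constant in \eqref{eq:rate} are all at most $L$.
\end{proof}

\section{Proof of Auxiliary Lemma~\ref{lem:frame}}\label{app:frame}

The map $\psi$ commutes with exchanging $P$ and $Q$. So there is a linear map $\mathcal D(P)$ with
\[
\psi(P+Z,P-Z)=\big(P^++\mathcal D(P)Z,\ P^+-\mathcal D(P)Z\big)+O(\|Z\|^2).
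\]

\begin{lemma}\label{lem:D}
Let $\Phi(P)\le L$. Then $\|\mathcal D(P)\|\le L\sqrt{\Phi(P)-r}$. If $\Delta(P)=0$, then for all $k\ge1$,
\[
\|\mathcal D(P)^k\|\le L\Big(\frac{(\kappa-1)^2}{4\kappa}\Big)^{k-1}.
\]
\end{lemma}
\begin{proof}
Let $\Delta(P)=0$, that is, $\Lambda P=PD$. Then $\Lambda M=PDP^\top$ is symmetric. So $\Lambda$ and $M$ commute, and $\Sigma=\Lambda M$. Work in a common orthonormal eigenbasis, with eigenvalues $l_i$ and $m_i$, so that $\sigma_i=l_im_i$. An eigenspace of $\Lambda$ of dimension $k$ contains $k$ columns of $P$ and is orthogonal to the others. Hence $M$ has trace $k$ on it. So each $l_i$ is a mean of singular values, and $l_i\in[\sigma_r,\sigma_1]$.

Rescaling columns does not affect $\psi$, so it suffices to consider perturbations that preserve the column norms to first order. Write such a perturbation as $(P+JP,P-JP)$. For a general frame, Lemma~\ref{lem:step} gives $A=\Lambda Q$ and $B=\Lambda^\top P$, where $\Lambda QQ^\top+PP^\top\Lambda=2\Sigma$. With $\dot M=JM+MJ^\top$, differentiation gives
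\[
\dot\Lambda M+M\dot\Lambda=\Lambda\dot M-\dot M\Lambda,\qquad \dot A=(\dot\Lambda-\Lambda J)P .
\]
The change in $P^+$ is $\frac12(JP+\dot AD^{-1})=:J^+P$, with each column then projected orthogonally to the same column of $P$. Since $PD^{-1}=\Lambda^{-1}P$,
\[
J^+_{ij}=\frac{(l_i-l_j)\,m_i}{2l_j(m_i+m_j)}\,(J_{ji}-J_{ij}).
\]
Thus $J^+$ maps each eigenspace of $\Lambda$ into its orthogonal complement, and the projection has no effect. Moreover, $J^+$ depends only on the skew part of $J$, which evolves by
\begin{equation}\label{eq:multiplier}
J^+_{ij}-J^+_{ji}=-\frac{(l_i-l_j)(\sigma_i-\sigma_j)}{2(\sigma_il_j+\sigma_jl_i)}\,(J_{ij}-J_{ji}).
\end{equation}
Since $\sigma_il_j+\sigma_jl_i\ge2\sqrt{\sigma_i\sigma_jl_il_j}$, the multiplier has modulus at most $\frac14(\sqrt\kappa-1/\sqrt\kappa)^2$. This proves the second claim. The bound is attained at $P=I$ when $\kappa=\sigma_1/\sigma_r$.

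The computation is valid for any positive definite matrix in place of $\Sigma$. If $\Sigma$ is replaced by $PP^\top$, then $\Lambda=I$, and so $\mathcal D(P)=0$. By Lemma~\ref{lem:smooth}, $\mathcal D(P)$ is bounded by $L$ and is $L$-Lipschitz in $\Sigma$ within distance $1/L$. The first claim now follows from \eqref{eq:Phi}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Write $\Delta_t=\Delta(P_t)$. As long as $\Phi(P_t)\le\Gamma+1$ and $\omega_t,\nu_t\le1/L$, Lemmas~\ref{lem:smooth} and~\ref{lem:lyap} give
\begin{align}
\Phi(P_{t+1})&\le\Phi(P_t)-\tfrac14\Delta_t^2+L(\omega_t+\nu_t),\label{eq:B1}\\
F(\theta_t)&\le L(\Delta_t+\omega_t),\qquad \|P_{t+1}-P_t\|_F\le L(\Delta_t+\omega_t+\nu_t),\label{eq:B2}\\
P_{t+1}-Q_{t+1}&=\mathcal D(P_t)(P_t-Q_t)+R_t,\qquad \|R_t\|_F\le L\omega_t^2+2\nu_t .\label{eq:B3}
\end{align}
By induction on $T$, we may assume that $\sum_{t<T}\omega_t\le\sqrt\epsilon$. Summing \eqref{eq:B1} gives the bound on $\Phi$. Since $\Phi(P_T)-\frac14\Delta_T^2\ge r$, it also gives
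\begin{equation}\label{eq:sumDelta}
\sum_{t\le T}\Delta_t^2\le4\big(\Phi(P_1)-r+L\sqrt\epsilon\big).
\end{equation}
By \eqref{eq:B2}, it remains to prove $\sum_{t\le T}\omega_t\le\sqrt\epsilon$. In case (S) this is trivial.

In case (B), Lemma~\ref{lem:D} gives $\|\mathcal D(P_t)\|\le L\epsilon^{1/4}$. So for $\epsilon\le1/L$,
\begin{equation}\label{eq:omegaB}
\omega_{t+1}\le\tfrac12\omega_t+2\nu_t,
\end{equation}
and $\sum_{t\le T}\omega_t\le6\epsilon\le\sqrt\epsilon$.

In case (K) we have $(\kappa-1)^2<4\kappa$. The pairs $(P,\Sigma)$ with $\tr\Sigma=r$, $\sigma_1/\sigma_r\le\kappa$ and $\Phi(P)\le\Gamma+1$ form a compact set, by \eqref{eq:Phi}. By Lemma~\ref{lem:D}, there is $k=k(\Gamma,\kappa)$ such that $\|\mathcal D(P)^k\|\le\frac14$ on the part of this set where $\Delta=0$. By compactness and \eqref{eq:B2}, there is $\Delta_0(\Gamma,\kappa)>0$ with the following property for small $\epsilon$: if $\Delta_t\le\Delta_0$ at $k$ consecutive times, then the product of the corresponding maps $\mathcal D(P_t)$ has norm at most $\frac12$.

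By \eqref{eq:sumDelta}, at most $4(\Gamma+1)/\Delta_0^2$ times have $\Delta_t>\Delta_0$. Also $\|\mathcal D(P_t)\|\le L$ at all times. Splitting a time interval into blocks of length $k$, we obtain
\[
\|\mathcal D(P_{t-1})\cdots\mathcal D(P_s)\|\le C\,2^{-(t-s)/k}\qquad(s<t\le T),
\]
with $C=C(\Gamma,\kappa)$. Iterating \eqref{eq:B3} now gives $\sum_{t\le T}\omega_t\le C(\omega_1+\sum_{t<T}\|R_t\|_F)\le C\epsilon$. This is at most $\sqrt\epsilon$ for small $\epsilon$.
\end{proof}

\end{document}
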